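# Tangent Convex Majorants for Hadamard and Weak Hadamard Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** By a lemma of Ioffe, a function that is Fréchet differentiable at a point has a convex local majorant with the same value and derivative there. We ask in which Banach spaces this remains true for Lipschitz functions and weaker derivatives. For the Hadamard derivative it is true if and only if the space is separable. Separability is also equivalent to the equality of the Dini–Hadamard and viscosity Hadamard subdifferentials of all Lipschitz functions. For 1-Lipschitz functions, the worst-case error in the derivative of the majorant is at least 1/4 in every nonseparable space and exactly 1/2 in every nonseparable Hilbert space. For the weak Hadamard derivative, the lemma and the equality of subdifferentials hold in strongly weakly compactly generated (SWCG) spaces. We prove the converse for separable spaces that have the weak Banach–Saks property or embed in an SWCG space. It extends to all separable spaces if every uncountable coanalytic set contains a perfect set.

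**Key words:** Convex majorant • Hadamard derivative • Viscosity subdifferential • Strongly weakly compactly generated space

**Mathematics Subject Classifications (2020):** Primary 49J52, 46G05; Secondary 46B26, 46B50, 03E15.

## 1 Introduction

Let $f$ be Fréchet differentiable at $\bar x$. Ioffe [10, Lemma 19.29] showed that there is a convex continuous function which majorizes $f$ near $\bar x$ and has the same value and derivative at $\bar x$. In a minimization problem one can therefore replace the cost and the inequality constraints by convex functions, keeping both the local solution and the first-order data. This works in every Banach space.

In infinite dimensions, however, Fréchet differentiability is a demanding assumption. The Lipschitz functional $x\mapsto\int_0^1\sin x(t)\,dt$ on $L^1[0,1]$ is nowhere Fréchet differentiable, although its difference quotients converge uniformly on weakly compact sets of directions. So it is natural to ask: *in which spaces does the lemma survive for weaker derivatives?* The majorant of [10] is an affine function plus a function of the norm, and this form is of no use without Fréchet differentiability. The answer turns out to depend on the space.

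Section 2 collects definitions and a family of test functions. In Section 3 we construct convex majorants for Lipschitz functions, in separable spaces for the Hadamard derivative and in SWCG spaces for the weak Hadamard derivative. The majorants are smooth on the whole space, so the canonical and viscosity subdifferentials of Lipschitz functions coincide in these cases.

In Section 4 we show that both Hadamard statements fail in every nonseparable space, and we measure the failure. In a nonseparable Hilbert space, convexification costs exactly one half of the Lipschitz constant in the worst case.

Section 5 treats the converse for the weak Hadamard derivative. We show that the lemma forces weak sequential completeness. For a separable space it forces the SWCG property under a definability condition, which covers weak Banach–Saks spaces and subspaces of SWCG spaces. This condition can be dropped if uncountable coanalytic sets contain perfect sets. No other result uses an axiom beyond ZFC. Related work is discussed in the comments that close the last three sections.

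**Notation.** $X$ is a real Banach space, $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$, and $d(x,K)$ is the distance from $x$ to $K$. We write $\alpha^+=\max\{\alpha,0\}$. For convex $\varphi$, the subdifferential is $\partial\varphi(x)$ and the directional derivative is $\varphi'(x;h)$.

## 2 Preliminaries

### 2.1 Derivatives and Subdifferentials

An *$H$-set* is a relatively compact subset of $X$, and a *$W$-set* is a relatively weakly compact subset. The letter $\beta$ stands for $H$ or $W$, and $\tau_\beta$ is the topology on $X^*$ of uniform convergence on $\beta$-sets.

A function $f$ has *$\beta$-derivative* $x^*$ at $\bar x$ if

$$t^{-1}\big(f(\bar x+th)-f(\bar x)\big)-\langle x^*,h\rangle\to0\quad\text{as } t\to+0,\tag{1}$$

uniformly for $h$ in each $\beta$-set. These are the Hadamard and weak Hadamard derivatives. For Lipschitz functions the first coincides with the Gâteaux derivative.

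The *canonical subdifferential* $\partial_\beta f(\bar x)$ consists of those $x^*$ for which the negative part of the expression in (1) tends to zero uniformly on each $\beta$-set. For Lipschitz $f$, $\partial_Hf$ is the Dini–Hadamard subdifferential.

A function $g$ is *$\beta$-smooth* on an open set if it is locally Lipschitz and $\beta$-differentiable there and $g'$ is norm-to-$\tau_\beta$ continuous. The *viscosity subdifferential* $\partial^v_\beta f(\bar x)$ consists of the derivatives $g'(\bar x)$ of functions $g$, $\beta$-smooth near $\bar x$, such that $f-g$ has a local minimum at $\bar x$ (see [5]). Clearly $\partial^v_\beta f\subset\partial_\beta f$.

We study the following properties of $X$.

**(M$_\beta$)** If a Lipschitz $f$ is $\beta$-differentiable at $\bar x$, then there is a convex continuous $\varphi$ with $\varphi\ge f$ near $\bar x$ which has the same value and the same $\beta$-derivative at $\bar x$.

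**(V$_\beta$)** $\partial_\beta f=\partial_\beta^vf$ for every Lipschitz $f$ on $X$.

Both are conveniently compared with a third. A *majorizing field* for $f$ is a mapping $a$ from a neighborhood of zero into $X^*$ such that $f(x)\le\langle a(x),x\rangle$.

**(F$_\beta$)** Every Lipschitz $f\ge0$ with value and $\beta$-derivative zero at the origin has a bounded majorizing field with $a(x)\to0$ in $\tau_\beta$ as $x\to0$.

**Lemma 1.** *Let $\varphi$ be convex and continuous, $\varphi(0)=0$, and $a(x)\in\partial\varphi(x)$. Then $a$ is a majorizing field for $\varphi$, bounded near zero, and*

$$\limsup_{x\to0}\langle a(x),h\rangle\le\varphi'(0;h),\quad\forall h.$$

*If $\varphi$ is $\beta$-differentiable at zero, then $a(x)\to\varphi'(0)$ in $\tau_\beta$ as $x\to0$.*

*Proof.* The inequality $\varphi(x)\le\langle a(x),x\rangle$ is the subgradient inequality. Let $L$ be a Lipschitz constant of $\varphi$ near zero. For $h$ in a bounded set and small $x$ and $t>0$, we have $\|a(x)\|\le L$ and

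$$\langle a(x),h\rangle\le\frac{\varphi(x+th)-\varphi(x)}t\le\frac{\varphi(th)}t+\frac{2L\|x\|}t.$$

Let $x\to0$ and then $t\to0$. For the last statement do this uniformly on symmetric $\beta$-sets. ■

**Lemma 2.** *Each of* (M$_\beta$) *and* (V$_\beta$) *implies* (F$_\beta$).

*Proof.* The first implication follows from Lemma 1. Assume (V$_\beta$) and take $f$ as in (F$_\beta$). Then $0\in\partial^v_\beta(-f)(0)$. So $f(x)\le g(0)-g(x)$ near zero for some $\beta$-smooth $g$ with $g'(0)=0$. By the mean value theorem we can take $a(x)=-g'(\theta_xx)$ with $\theta_x\in(0,1)$. ■

### 2.2 A Few Facts from Banach Space Theory

The space $X$ is *SWCG* if there is a weakly compact $K_0$ such that, for every $W$-set $K$ and $\varepsilon>0$, we have $K\subset nK_0+\varepsilon B$ for some $n$ [18]. Reflexive spaces, separable Schur spaces and $L^1(\mu)$ with finite $\mu$ are SWCG. We use the following known facts.

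(i) $X$ is SWCG if and only if there are $W$-sets $K_1,K_2,\dots$ such that, for every $W$-set $K$ and $\varepsilon>0$, some $K_n+\varepsilon B$ contains $K$ ([18]; [1, Lemma 3.12]).

(ii) A bounded set $A$ is a $W$-set if and only if, for every sequence $(x_n)$ in $A$ and every $\delta>0$, there is a $W$-set $K$ with $x_n\in K+\delta B$ for infinitely many $n$ [1, Lemma 3.9].

(iii) Every $W$-set is contained in $T(B_Y)$ for some bounded linear operator $T$ from a reflexive space $Y$ [7]. Every reflexive space has an equivalent norm that is Fréchet differentiable off the origin [8].

(iv) A bounded sequence has either a weakly Cauchy subsequence or a subsequence equivalent to the unit basis of $\ell^1$ [17].

### 2.3 Test Functions

**Lemma 3.** *Let $u_i\in X$, $t_i>0$ $(i\in I)$ and $0<\rho<\inf\|u_i\|$. Assume that for every $\beta$-set $K$ and every $\rho'<\rho$ there is a $\delta>0$ such that*

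$$t_i<\delta\ \Longrightarrow\ d(u_i,K)\ge\rho'.\tag{2}$$

*Then*

$$f(x)=\sup_{i\in I}\big(\rho t_i-\|x-t_iu_i\|\big)^+$$

*is 1-Lipschitz and has value and $\beta$-derivative zero at the origin. Every majorizing field $a$ for $f$ satisfies $\langle a(t_iu_i),u_i\rangle\ge\rho$ whenever it is defined at $t_iu_i$.*

*Proof.* Each term of the supremum is 1-Lipschitz and vanishes at zero, so the same is true of $f$. The last statement follows from $f(t_iu_i)\ge\rho t_i$.

Set $\eta=\inf\|u_i\|-\rho$. Fix a $\beta$-set $K\subset RB$ and $\varepsilon>0$. Take $\delta$ from (2) for the $\beta$-set $K'=[0,\rho/\varepsilon]K$ and $\rho'=\rho-\varepsilon\eta/R$.

Suppose $f(th)>\varepsilon t$ for some $h\in K$ and $t>0$. Then for some $i$, with $s=t/t_i$,

$$\rho-\|sh-u_i\|>\varepsilon s.$$

It follows that $s<\rho/\varepsilon$ and $sR\ge\|sh\|>\eta$. Hence $d(u_i,K')<\rho'$, so $t_i\ge\delta$ and $t>\eta\delta/R$. Thus $0\le f(th)\le\varepsilon t$ on $K$ for all $t\le\eta\delta/R$. ■

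## 3 Construction of Convex Majorants

### 3.1 The Construction

**Theorem 4.** *Assume that either $\beta=H$ and $X$ is separable, or $\beta=W$ and $X$ is SWCG. Let $f$ be $L$-Lipschitz with $f(0)=0$ and $0\in\partial_\beta(-f)(0)$. Then there is a convex $L$-Lipschitz function $\varphi\ge f$, $\beta$-smooth on all of $X$, with $\varphi(0)=0$ and $\varphi'(0)=0$. Consequently $X$ has* (M$_\beta$) *and* (V$_\beta$).

*Proof.* 1. In both cases there are a reflexive space $Y$ with Fréchet differentiable norm and an operator $T:Y\to X$ with two properties: $T(B_Y)$ is a $\beta$-set, and for every $\beta$-set $K$ and $\varepsilon>0$,

$$K\subset nT(B_Y)+\varepsilon B\quad\text{for some }n.\tag{3}$$

In the first case take any compact operator from $\ell^2$ with dense range. In the second use (iii).

2. Set $m(0)=0$ and

$$m(s)=\sup\{f(Ty)^+/\|y\|:\ 0<\|y\|\le s\}.$$

This function is bounded and nondecreasing. Since $T(B_Y)$ is a $\beta$-set, $m(s)\to0$ as $s\to0$. Put

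$$\mu(s)=s+2\int_2^3m(ts)\,dt,\qquad g(s)=\int_0^s\mu(t)\,dt.$$

Then $\mu$ is continuous and nondecreasing, $\mu(0)=0$, and $g(s)\ge\frac s2\mu(\frac s2)\ge s\,m(s)$. So $G(y)=g(\|y\|)$ is convex, coercive and Fréchet differentiable on $Y$, and $f\circ T\le G$. Define

$$\varphi(x)=\min_{y\in Y}\big(G(y)+L\|x-Ty\|\big).$$

The minimum is attained by reflexivity. The function $\varphi$ is convex, $L$-Lipschitz and nonnegative, and $\varphi(0)=0$. It majorizes $f$ because $f(x)\le f(Ty)+L\|x-Ty\|$ for all $y$.

3. Fix $x$, a corresponding minimizer $y$, and $x^*\in\partial\varphi(x)$. Given $K$ and $\varepsilon$, use (3) to write each $h\in K$ as $Tk+e$ with $\|k\|\le n$ and $\|e\|\le\varepsilon$. Testing the minimum with $y\pm tk$ gives

$$\begin{aligned}0&\le\varphi(x+th)-\varphi(x)-t\langle x^*,h\rangle\\&\le\varphi(x+th)+\varphi(x-th)-2\varphi(x)\\&\le G(y+tk)+G(y-tk)-2G(y)+2L\varepsilon t=o(t)+2L\varepsilon t,\end{aligned}$$

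uniformly in $h\in K$. So $\varphi$ is $\beta$-differentiable everywhere, and it is $\beta$-smooth by Lemma 1 applied at each point. As zero is a minimum point, $\varphi'(0)=0$.

4. Given a Lipschitz $f$, set $r(h)=f(\bar x+h)-f(\bar x)-\langle x^*,h\rangle$. If $x^*$ is the $\beta$-derivative of $f$ at $\bar x$, apply the result to $r$ to get (M$_\beta$). If $x^*\in\partial_\beta f(\bar x)$, apply it to $-r$. This gives a concave $\beta$-smooth minorant of $f$ which touches $f$ at $\bar x$ with derivative $x^*$, whence (V$_\beta$). ■

The next statement is the form needed in semi-infinite programming. With $p_i=f_i'(\bar x)$ it is a Gâteaux counterpart of [10, Corollary 19.30].

**Corollary 5.** *Let $X$ be separable. Let the functions $f_i$ and the sublinear functions $p_i$ $(i\in I)$ have a common Lipschitz constant, and assume*

$$\limsup_{t\to+0}\ \sup_{i\in I}\Big(\frac{f_i(\bar x+th)-f_i(\bar x)}t-p_i(h)\Big)\le0,\quad\forall h.$$

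*Then there is a convex $H$-smooth $\varphi$ with $\varphi(0)=0$ and $\varphi'(0)=0$ such that $f_i(\bar x+h)\le f_i(\bar x)+p_i(h)+\varphi(h)$ for all $i$ and $h$.*

*Proof.* Apply the theorem to $f(h)=\sup_i(f_i(\bar x+h)-f_i(\bar x)-p_i(h))$. Since $f$ is Lipschitz, the assumed estimate is uniform on compact sets. ■

*Remark 6.* The Lipschitz assumption in (M$_H$) cannot be omitted in any infinite dimensional space. Take linearly independent unit vectors $x_n$ with mutual distances at least $1/2$, and set $v_{m,n}=x_m+x_n/m$ for $n>m\ge2$. No sequence of these vectors with $n\to\infty$ converges. Let $f(v_{m,n}/n)=1/n$, and let $f=0$ elsewhere.

Suppose $t_jh_j=v_{m_j,n_j}/n_j$ with $t_j\to+0$ and $(h_j)$ convergent. Then $n_j\to\infty$. The bounded quotients $f(t_jh_j)/t_j=1/(n_jt_j)$ tend to zero, since otherwise a subsequence of $(v_{m_j,n_j})$ would converge. So $f$ has Hadamard derivative zero at the origin. But an $L$-Lipschitz local majorant $\varphi$ satisfies $n\varphi(x_m/n)\ge1-L/m$ for large $n$. Hence it cannot have both value and derivative zero at the origin.

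### 3.2 Comments

Step 2 is essentially the lemma of [10] applied to $f\circ T$, followed by an infimal convolution. Transferring smoothness by an operator and a convolution is a standard device of renorming theory [8]; for weak Hadamard smoothness of $L^1$ see [4]. The equality of the canonical and viscosity *Fréchet* subdifferentials in spaces with a Lipschitz $C^1$ bump is classical [8, Chap. VIII]. The closest description of Dini–Hadamard subgradients known to me is that of Boţ and Nechita [6, Theorem 3]. It applies to all functions and spaces, but it involves an arbitrarily small first-order error and uses sponges in place of neighborhoods.

## 4 The Hadamard Derivative

**Theorem 7.** *For a Banach space $X$, each of* (M$_H$), (V$_H$) *and* (F$_H$) *is equivalent to separability.*

To measure the failure of (M$_H$), set

$$\kappa(X)=\sup_f\ \inf_\varphi\ \max\{\|x^*\|:\ x^*\in\partial\varphi(0)\}.$$

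Here $f$ runs over the 1-Lipschitz functions with value and Gâteaux derivative zero at the origin, and $\varphi$ runs over the convex continuous local majorants of $f$ with $\varphi(0)=0$. The maximum equals $\sup_{h\in B}\varphi'(0;h)$. The choice $\varphi=\|\cdot\|$ shows that $\kappa(X)\le1$.

**Theorem 8.** (a) *$\kappa(X)=0$ if $X$ is separable, and $\kappa(X)\ge1/4$ otherwise.*

(b) *$\kappa(X)=1/2$ if $X$ is a nonseparable Hilbert space.*

(c) *$\kappa(\ell^1(\Lambda))=1$ if $\Lambda$ is uncountable.*

### 4.1 Lower Estimates

We index an uncountable family of directions by real numbers. Above each sum of $k$ directions we place a bump, whose distance from the origin is governed by how close the indices are.

**Lemma 9.** *Let $\Gamma\subset[0,1]$ be uncountable, let $x_\alpha$ $(\alpha\in\Gamma)$ be unit vectors, and let $k\ge2$. For $k$-element sets $F\subset\Gamma$ put*

$$u_F=\sum_{\alpha\in F}x_\alpha,\qquad t_F=\operatorname{diam}F.$$

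*If this family satisfies the assumptions of Lemma 3 with $\beta=H$ and some $\rho$, then* (F$_H$) *fails and $\kappa(X)\ge\rho/k$.*

*Proof.* Let $f$ be the function of Lemma 3 and $a$ any majorizing field for it. We claim that

$$\limsup_{x\to0}\langle a(x),x_\alpha\rangle\ge\rho/k\tag{4}$$

for all but countably many $\alpha$. Otherwise there are an $n$ and an uncountable $\Gamma'\subset\Gamma$ such that $\langle a(x),x_\alpha\rangle<\rho/k$ for all $\alpha\in\Gamma'$ and $0<\|x\|\le1/n$. An uncountable set of reals contains $k$-element subsets of arbitrarily small diameter. Choose $F\subset\Gamma'$ with $t_F\le1/(nk)$. Then $\langle a(t_Fu_F),u_F\rangle<\rho$, contrary to Lemma 3.

By (4), no majorizing field tends to zero in the weak\* topology. By (4) and Lemma 1, every $\varphi$ admissible in the definition of $\kappa$ has $\varphi'(0;x_\alpha)\ge\rho/k$ for some $\alpha$. ■

*Proof of Theorem 7 and of the lower estimates in Theorem 8.* The separable case is covered by Theorem 4 and Lemma 2. Fix $\Gamma\subset[0,1]$ of cardinality $\aleph_1$.

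1. **An arbitrary nonseparable space.** Let $0<\theta<1$. By the Riesz lemma and transfinite induction, choose $\aleph_1$ unit vectors, each at distance at least $\theta$ from the span of the preceding ones. Reindex them by $\Gamma$. Every nontrivial combination of them with coefficients $0,\pm1$ has norm at least $\theta$.

Take $k=2$ and $0<\rho<\theta/2$. Then $\|u_F\|\ge\theta$, and $\|u_F-u_{F'}\|\ge\theta$ for $F\ne F'$. An $H$-set $K$ is covered by finitely many sets of diameter less than $\theta-2\rho$. Each of them is within distance $\rho$ of at most one $u_F$. So $d(u_F,K)\ge\rho$ for all but finitely many $F$, and (2) holds.

By Lemma 9, (F$_H$) fails. By Lemma 2, so do (M$_H$) and (V$_H$). Letting $\theta\to1$ and $\rho\to1/2$, we get $\kappa(X)\ge1/4$.

2. **A nonseparable Hilbert space.** Take $(x_\alpha)$ orthonormal, $k=2$ and $\rho=1<\sqrt2=\|u_F\|$. If $\|u_F-h\|<\rho'<1$, then $\langle h,x_\alpha\rangle>1-\rho'$ for both $\alpha\in F$. As $h$ runs over an $H$-set, only finitely many $\alpha$ can occur. So (2) holds and $\kappa(X)\ge1/2$.

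3. **The space $\ell^1(\Lambda)$.** Take distinct coordinate vectors $x_\alpha$, any $k\ge2$, and $\rho=k-1$. Given an $H$-set $K$ and $\rho'<\rho$, there is a finite $\Gamma_0\subset\Gamma$ with

$$\sum_{\alpha\in\Gamma\setminus\Gamma_0}|h_\alpha|\le\rho-\rho',\quad\forall h\in K.$$

If $t_F$ is small, $F$ contains at most one point of $\Gamma_0$, and then $d(u_F,K)\ge\rho'$. Hence $\kappa(X)\ge(k-1)/k$ for every $k$. ■

### 4.2 The Upper Estimate in a Hilbert Space

*Completion of the proof of Theorem 8.* Let $f$ be as in the definition of $\kappa$. Set $a(0)=0$ and $a(x)=f(x)^+x/\|x\|^2$ for $x\ne0$, so that $\|a(x)\|\le1$. Fix a unit vector $h$ and put

$$\omega(s)=\sup_{0<t\le s}f(th)^+/t.$$

Then $\omega(s)\to0$ as $s\to0$. If $x$ makes an angle $\vartheta\in[0,\pi/2)$ with $h$, then

$$f(x)\le f(\langle x,h\rangle h)+\|x\|\sin\vartheta\le\|x\|\big(\omega(\|x\|)+\sin\vartheta\big).$$

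Since $\sin\vartheta\cos\vartheta\le1/2$, we obtain

$$\langle a(x),h\rangle\le\tfrac12+\omega(\|x\|).\tag{5}$$

This inequality is trivial if $\langle x,h\rangle\le0$. Now define

$$\varphi(y)=\|y\|^2+\sup_x\big(\langle a(x),y\rangle-\|x\|^2\big).$$

This function is convex and continuous, and $\varphi(0)=0$. The choice $x=y$ shows that $\varphi\ge f$. At $y=th$ the terms with $\|x\|^2>t$ are negative, so (5) gives

$$\varphi(th)\le t^2+t\big(\tfrac12+\omega(\sqrt t)\big).$$

Thus $\varphi'(0;h)\le1/2$ for every unit vector $h$. ■

*Remark 10.* The obstruction affects convexification of minimization problems even if we do not insist on majorants. Let $f$ be the function from Lemma 9. The origin minimizes the Lipschitz cost $\alpha+f(x)$ on the closed set $Q=\{(x,\alpha):\alpha\ge-f(x)\}\subset X\times\mathbb R$, and the Gâteaux derivative of the cost there is $(0,1)$.

No convex continuous $\psi$ with this derivative has a local minimum on $Q$ at the origin. Otherwise take $(a(x),b(x))\in\partial\psi(x,-f(x))$. Near zero we have

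$$0\le\psi(x,-f(x))-\psi(0,0)\le\langle a(x),x\rangle-b(x)f(x).$$

By Lemma 1, $b(x)\to1$ and $a(x)\to0$ weak\*. So $a/b$ is a majorizing field violating (4).

### 4.3 Comments

Borwein and Zhu [5] observed that the canonical and viscosity Gâteaux subdifferentials can differ for non-Lipschitz functions. I recall from Borwein's problem lists (cf. [2]) the question whether they can differ for a Lipschitz function on a Hilbert space, though I have not been able to check its exact wording. By Theorem 7 they can if and only if the space is nonseparable. The counterexample uses only weak\* continuity of the derivative of the test function at one point.

Bumps converging to the origin are a familiar means of separating notions of differentiability [3]. The counting argument of Lemma 9 is akin to those used for the Fréchet–Urysohn property for finite sets [9]. I do not know whether $1/4$ is the best constant in Theorem 8(a).

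## 5 The Weak Hadamard Derivative

For a separable space we consider the following condition. Countable sets carry the discrete topology.

**(A)** There are a countable dense set $D\subset B$ and an analytic set $\mathcal W\subset D^{\mathbb N}$ such that the range of each member of $\mathcal W$ is a $W$-set, and each weakly convergent sequence in $D$ has a subsequence in $\mathcal W$.

We also consider the following set-theoretic hypothesis. It follows from analytic determinacy but is not provable in ZFC.

**(P)** Every uncountable coanalytic subset of a Polish space contains a nonempty perfect set.

**Theorem 11.** (a) *A Banach space with* (F$_W$) *is weakly sequentially complete.*

(b) *If $X$ is separable and satisfies* (A), *then each of* (M$_W$), (V$_W$) *and* (F$_W$) *holds if and only if $X$ is SWCG.*

(c) *Condition* (A) *holds for separable spaces with the weak Banach–Saks property and for separable subspaces of SWCG spaces.*

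(d) *Under* (P), *the equivalences in* (b) *hold for all separable Banach spaces.*

For example, (M$_W$) and (V$_W$) hold in $L^1[0,1]$. They fail in $c_0$, in $C[0,1]$ and, by (iv), in every nonreflexive space without a copy of $\ell^1$. They also fail in the subspace of $L^1[0,1]$ that Mercourakis and Stamati [15] showed not to be SWCG. So, unlike (M$_H$), they do not pass to subspaces.

**Throughout Sections 5.1–5.3 we assume that $X$ has (F$_W$).** The aim is to produce a single weakly compact set that strongly generates all the others.

### 5.1 Escaping Sequences

A sequence in $X^*$ is *null* if it is bounded and tends to zero in $\tau_W$. For $c>0$, a bounded sequence $(u_n)$ in $X$ is *$c$-escaping* if $\liminf d(u_n,K)\ge c$ for every $W$-set $K$. For a bounded $A\subset X$ put

$$\lambda(A)=\sup\Big\{\limsup_n\ \sup_{x\in A}|\langle x_n^*,x\rangle|:\ (x_n^*)\subset B^*\text{ is null}\Big\},$$

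with $\lambda(\emptyset)=0$. This function is monotone, positively homogeneous and unchanged by taking absolutely convex hulls. Moreover

$$\lambda(A\cup A')=\max\{\lambda(A),\lambda(A')\},\qquad\lambda(A+\varepsilon B)\le\lambda(A)+\varepsilon.$$

If $\lambda(A)>c$, then $A$ contains a $c$-escaping sequence. Indeed, for $x^*\in B^*$ we have $d(x,K)\ge|\langle x^*,x\rangle|-\sup_K|x^*|$.

**Lemma 12.** *If $(u_n)$ is $c$-escaping, there is a null sequence $(u_n^*)$ with $\langle u_n^*,u_n\rangle\ge c/2$ for all large $n$.*

*Proof.* After discarding finitely many terms we have $\|u_n\|\ge3c/4$. Apply Lemma 3 with $\beta=W$, $t_n=1/n$ and $\rho=c/2$. Set $u_n^*=a(u_n/n)$ for large $n$, where $a$ is the field given by (F$_W$). ■

**Lemma 13.** *A bounded set $A$ with $\lambda(A)=0$ is a $W$-set. The space $X$ is weakly sequentially complete.*

*Proof.* If $A$ is not a $W$-set, then by (ii) it contains a $\delta$-escaping sequence for some $\delta>0$. So $\lambda(A)>0$ by Lemma 12.

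Let $(x_n)$ be weakly Cauchy with range $A$. Suppose $\lambda(A)>0$. Then $|\langle x_j^*,x_{n_j}\rangle|\ge\varepsilon>0$ for some null sequence $(x_j^*)$ and some indices $n_j$. Necessarily $n_j\to\infty$. Choose $m_j\to\infty$ so slowly that $\langle x_j^*,x_{m_j}\rangle\to0$. The vectors $x_{n_j}-x_{m_j}$ tend weakly to zero, so they form a $W$-set, and $\langle x_j^*,x_{n_j}-x_{m_j}\rangle\to0$. This is a contradiction. Hence $A$ is a $W$-set and $(x_n)$ converges weakly. ■

**Lemma 14.** *Let $c>0$, and let each of the sets $A_1,A_2,\ldots\subset B$ contain a $c$-escaping sequence. Then there are $x_m\in A_m$ such that every $W$-set contains $x_m$ for only finitely many $m$.*

*Proof.* Let $(x_{m,k})_k$ be $c$-escaping in $A_m$. Lemma 12, applied to any one of these sequences, gives vectors $z_m\in B$, a null sequence $(z_m^*)\subset B^*$ and $b\in(0,c]$ with $\langle z_m^*,z_m\rangle\ge b$. Set

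$$u_{m,k}=z_m\pm x_{m,k},$$

choosing the sign so that $\langle z_m^*,u_{m,k}\rangle\ge b$. For every $W$-set $K$,

$$d(u_{m,k},K)\ge b-\sup_K|z_m^*|,\qquad d(u_{m,k},K)\ge d\big(x_{m,k},(K-z_m)\cup(z_m-K)\big).$$

Let $b'<b$. The first estimate gives $d(u_{m,k},K)\ge b'$ for all large $m$ and all $k$. The second gives the same for each remaining $m$ and all large $k$. So the double sequence, enumerated in any way, is $b$-escaping.

By Lemma 12 there are functionals $u^*_{m,k}$, null in this enumeration, with $\langle u^*_{m,k},u_{m,k}\rangle\ge b/2$ for all but finitely many pairs. For each $m$ choose $k(m)$ such that this inequality holds and $|\langle u^*_{m,k(m)},z_m\rangle|\le b/4$. Put $x_m=x_{m,k(m)}$. Then $|\langle u^*_{m,k(m)},x_m\rangle|\ge b/4$ for all $m$. As $(u^*_{m,k(m)})_m$ is null, the result follows. ■

### 5.2 Trees

Let $D\subset B$ be countable and let $\Lambda$ be a set. A *tree* on $D\times\Lambda$ is a set $S$ of finite sequences of elements of $D\times\Lambda$ which is closed under initial segments. We denote by $p[S]\subset D^{\mathbb N}$ the set of projections of its infinite branches. The analytic subsets of $D^{\mathbb N}$ are exactly the sets $p[S]$ with $\Lambda=\mathbb N$.

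For $S'\subset S$ and $s\in S$, let $E(S',s)$ be the set of $D$-coordinates of the last entries of those members of $S'$ that properly extend $s$. Suppose certain subsets of $D$ have been declared *large*. Define

$$S^0=S,\qquad S^{\alpha+1}=\{s\in S^\alpha:\ E(S^\alpha,s)\text{ is large}\},\tag{6}$$

and take intersections at limit ordinals.

**Lemma 15.** *Assume that, for some $c>0$, every large set contains a $c$-escaping sequence. Assume also that the range of each member of $p[S]$ is a $W$-set. Then each $s\in S$ belongs to $S^\alpha\setminus S^{\alpha+1}$ for some $\alpha=r(s)$. None of the sets $E_s=E(S^{r(s)},s)$ is large, and each member of $p[S]$ has a tail contained in some $E_s$.*

*Proof.* The process (6) stabilizes at a set $S^\infty$, and $E(S^\infty,s)$ is large for every $s\in S^\infty$. Suppose $S^\infty\ne\emptyset$. As $D$ is countable, we can close off a single node to get a countably infinite $S'\subset S^\infty$ with $E(S',s)=E(S^\infty,s)$ for all $s\in S'$.

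By Lemma 14 choose $x_s\in E(S',s)$, $s\in S'$, so that each $W$-set contains $x_s$ for only finitely many $s$. Starting with any $s_0\in S'$, choose successive proper extensions $s_{j+1}\in S'$ of $s_j$ whose last $D$-coordinate is $x_{s_j}$. Their union is a branch of $S$ whose projection contains every $x_{s_j}$. This is impossible, so $S^\infty=\emptyset$.

The sets $E_s$ are not large by (6). Given a branch, choose a node $s$ on it with the least value of $r(s)$. All nodes of the branch then belong to $S^{r(s)}$. So all its $D$-coordinates beyond $s$ lie in $E_s$. ■

**Lemma 16.** *Let $X$ be separable and satisfy* (A). *For every $\varepsilon>0$ there is a countable family $\mathcal A_\varepsilon$ of bounded sets with $\lambda\le\varepsilon$ such that each $W$-set in $B$ is contained in a member of $\mathcal A_\varepsilon$.*

*Proof.* Write $\mathcal W=p[S]$ for a tree on $D\times\mathbb N$. Call $E\subset D$ large if $\lambda(E)>\varepsilon/2$. The tree is countable, so we can enumerate the sets $E_s$ of Lemma 15. Let $C_n$ be the union of the first $n$ of them, and put $\mathcal A_\varepsilon=\{C_n+\frac\varepsilon2B:\ n\in\mathbb N\}$.

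Suppose a $W$-set $K\subset B$ contains points $x_n\notin C_n+\frac\varepsilon2B$ for all $n$. Choose $d_n\in D$ with $\|d_n-x_n\|\le\min\{\varepsilon/2,1/n\}$. Then $d_n\notin C_n$. The sequence $(d_n)$ has a weakly convergent subsequence, and hence a subsequence in $\mathcal W$. A tail of the latter lies in some $C_m$. But $d_n\notin C_m$ for $n\ge m$, a contradiction. ■

**Lemma 17.** *If $X$ is separable and* (P) *holds, then $X$ satisfies* (A).

*Proof.* We use three standard facts about the constructible universe $L[a]$ over a real $a$ [11, Chap. 25].

- Under (P), $L[a]$ contains only countably many subsets of $\mathbb N$.
- Every $\Pi^1_1(a)$ set is $p[S]$ for a tree $S\in L[a]$ on $\mathbb N\times\omega_1$.
- $\Sigma^1_1(a)$ properties are absolute for $L[a]$.

Identify a countable dense set $D\subset B$ with $\mathbb N$. Let $a$ code the norms of all rational linear combinations of elements of $D$. The restrictions to $D$ of functionals from $B^*$ form a closed subset of $[-1,1]^D$ defined from $a$. Hence the set $\mathcal C$ of weakly Cauchy sequences in $D$ is $\Pi^1_1(a)$. By Lemma 13 these sequences converge weakly. Write $\mathcal C=p[S]$ with $S\in L[a]$.

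Call $E\subset D$ *$n$-large* if it contains a sequence $(e_j)$ such that

$$\Big\|\sum q_je_j\Big\|\ge\frac1n\sum|q_j|$$

for all finitely supported rational $(q_j)$. This is a $\Sigma^1_1(a)$ property of $E$.

Such a sequence is $1/n$-escaping. Otherwise, along a subsequence, $\|e_j-y_j\|\le c<1/n$ with $(y_j)$ weakly convergent. By Mazur's theorem some convex combinations of $y_{2j}-y_{2j+1}$ are arbitrarily small. This gives $2/n\le2c$, a contradiction.

Apply Lemma 15 to the $n$-large sets. By absoluteness and induction on $\alpha$, the recursion (6) gives the same sets when carried out in $L[a]$. So all the sets $E_s$ belong to $L[a]$, and there are only countably many of them. Denote them by $E_{n,j}$, $j\in\mathbb N$.

Let $\mathcal W$ consist of the sequences in $D$ which, for every $n$, have a tail in some $E_{n,j}$. This is a Borel set containing $\mathcal C$. No $E_{n,j}$ is $n$-large, so no member of $\mathcal W$ has a subsequence equivalent to the unit basis of $\ell^1$. By (iv), Lemma 13 and the Eberlein–Šmulian theorem, the range of each member is a $W$-set. ■

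### 5.3 Passage to Weakly Compact Sets

The sets supplied by Lemma 16 are small only in the sense of $\lambda$, which is defined through sequences of functionals. We now show that they are close to weakly compact sets.

**Lemma 18.** *If families $\mathcal A_\varepsilon$ as in Lemma 16 exist for all $\varepsilon>0$, then $X$ is SWCG.*

*Proof.* 1. We claim that if $A$ is bounded, $\lambda(A)<\varepsilon$ and $\delta>0$, then

$$A\subset A'+\varepsilon B\quad\text{for some bounded }A'\text{ with }\lambda(A')<\delta.\tag{7}$$

Enumerate the sets $nC$ with $n\in\mathbb N$ and $C\in\mathcal A_{\delta/(2n)}$. Let $C_j$ be the absolutely convex hull of the first $j$ of them. Then $\lambda(C_j)\le\delta/2$, and every $W$-set lies in $C_j$ for all large $j$.

If (7) fails, there are $x_j\in A\setminus(C_j+\varepsilon B)$. The separation theorem gives unit functionals $x_j^*$ with

$$\langle x_j^*,x_j\rangle\ge\sup_{C_j}|x_j^*|+\varepsilon.$$

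In particular $\sup_{C_j}|x_j^*|\le M=\sup_A\|x\|$. For any $W$-set $K$ and any $n$ we eventually have $nK\subset C_j$, so $\limsup_j\sup_K|x_j^*|\le M/n$. Thus $(x_j^*)$ is null, and $\lambda(A)\ge\varepsilon$. This contradiction proves (7).

2. Let $\lambda(A)<\varepsilon$. Iterating (7), we get bounded sets $A_0=A,A_1,A_2,\dots$ with

$$A_i\subset A_{i+1}+2^{-i}\varepsilon B,\qquad\lambda(A_i)<2^{-i}\varepsilon.$$

Let $K$ be the set of limits of all sequences $x_i\in A_i$ with $\|x_i-x_{i+1}\|\le2^{-i}\varepsilon$. Each point of $A$ starts such a sequence, so $A\subset K+2\varepsilon B$. Also $K\subset A_i+2^{1-i}\varepsilon B$ for every $i$. Therefore $\lambda(K)=0$, and $K$ is a $W$-set by Lemma 13.

3. Apply step 2 with $\varepsilon=2/n$ to each member of $\mathcal A_{1/n}$, $n\in\mathbb N$. We obtain countably many $W$-sets which, together with their integer multiples, satisfy the criterion (i). ■

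### 5.4 Proof of Theorem 11

Part (a) is contained in Lemma 13.

By Theorem 4 and Lemma 2, an SWCG space has all three properties, and each of the three implies (F$_W$). Lemmas 16 and 18 now give (b). Together with Lemma 17 they give (d).

For (c), let $D$ be any countable dense subset of $B$. Suppose first that $X$ is a subspace of an SWCG space with generating set $K_0$. Let $\mathcal W$ consist of the sequences $(d_n)$ in $D$ with

$$\inf_m\ \sup_n\ d(d_n,mK_0)=0.$$

This set is Borel. By (ii) and the definition of $K_0$, it consists exactly of the sequences whose range is a $W$-set.

Suppose next that $X$ has the weak Banach–Saks property, that is, each weakly convergent sequence has a Cesàro convergent subsequence. By [14] (see also [13]), each weakly convergent sequence then has a subsequence $(d_n)$ that converges *uniformly weakly* to some $x$. This means that for every $k$ there is an $N$ such that

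$$\#\{n:\ |\langle x^*,d_n-x\rangle|>1/k\}\le N,\quad\forall x^*\in B^*.$$

For fixed $k$ and $N$ this is a closed condition on $((d_n),x)\in D^{\mathbb N}\times X$. So the uniformly weakly convergent sequences form an analytic set, which we take as $\mathcal W$. ■

### 5.5 Comments

SWCG spaces were introduced by Schlüchtermann and Wheeler [18], who characterized them by metrizability of $(B^*,\tau_W)$. The closest work on the structure behind Theorem 11 is that of Avilés, Plebanek and Rodríguez [1]. Under analytic determinacy they classify separable spaces by the order structure of their weakly compact sets, and the nonreflexive SWCG spaces form one of their classes. Their classification does not concern derivatives and is not used here.

Adding two sequences as in Lemma 14 adapts an idea of Nyikos [16] for Fréchet–Urysohn groups. The derivation (6) follows Kechris [12] and Todorcevic [19], and its use inside $L[a]$ follows the usual proof of the Mansfield–Solovay theorem [11].

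I have not been able to decide whether (P) can be removed from Theorem 11(d), or whether (M$_W$) implies the SWCG property for nonseparable spaces.
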